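\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\len}{len}
\newcommand{\pp}{\mathsf p}
\newcommand{\qq}{\mathsf q}
\newcommand{\ep}{\epsilon}
\newcommand{\bC}{\mathbb C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}

\begin{document}

\title{\textbf{Nonexistence of Closed Painlev\'e Formulas, Uniform in $n$, for the Largest Eigenvalue Distributions of GOE$_n$ and GSE$_n$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
\begin{small}
The largest eigenvalue distribution of GUE$_n$ is given by one Painlev\'e IV formula for all $n$. We prove that GOE$_n$ and GSE$_n$ have no such formula. No expression of bounded length represents their distributions for infinitely many $n$, if it is built by algebraic operations, exponentials and quadratures from classical special functions and from solutions of second order algebraic differential equations with classical coefficients. The constants may depend on $n$ in any way. In particular, the finite $n$ formulas stated by Choup fail and cannot be repaired within this class. We also determine exactly which orthogonal and symplectic Wishart and MANOVA ensembles have formulas of bounded length. For real Gaussian $n\times(n+d)$ matrices with $d\ge0$ fixed, the law of the largest singular value has one if and only if $d$ is odd.
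\end{small}

\section{Introduction}

The matrices met in applications have finite size, so one would like to describe their largest eigenvalue as explicitly as its limit law. For the Gaussian Unitary Ensemble GUE$_n$, Tracy and Widom \cite{TW94} showed that the distribution function is
\begin{equation}\label{GUE}
F_{n,2}(t)=\exp\Bigl(-2\int_t^\infty(x-t)\,q_n(x)p_n(x)\,dx\Bigr),
\end{equation}
where $q_n,p_n$ are governed by Painlev\'e IV, with $n$ as a parameter. In \cite{TW96} they reduced the orthogonal and symplectic ensembles GOE$_n$ and GSE$_n$ to linear differential systems with coefficients $q_n,p_n$. They solved these systems in the edge scaling limit, and so found the Painlev\'e II formulas for the limit laws. At finite $n$ no Painlev\'e evaluation was known, as Forrester and Witte point out in \cite[\S\S2.3, 3.1]{FW02}.

Choup \cite[Theorems 1.3 and 1.4]{Choup} took up this problem. He stated closed formulas for GOE$_n$ and GSE$_n$ in terms of $F_{n,2}$, $\int_t^\infty q_n$ and $\int_t^\infty p_n$, as a route to Edgeworth expansions. Convergence rates and expansions have since been studied by other means \cite{JM,Bor}. There are also exact Pfaffian and skew-orthogonal polynomial expressions \cite{Chiani,MPS}, but their size grows with $n$. The closest positive result is for the Laguerre orthogonal ensemble with the special weight $e^{-x/2}$ and its symplectic companion, where Baik \cite{Baik} and Forrester and Witte \cite{FW04} found Painlev\'e V formulas valid for every $n$. In this paper we decide when such formulas exist.

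We treat the three classical families together:
\[
\begin{array}{l|cccc}
 & I & w(x) & f(x) & g(x)\\ \hline
\text{Gaussian} & \mathbb R & e^{-x^2/2} & 1 & -x\\
\text{Laguerre} & (0,\infty) & x^ae^{-x/2} & x & a+1-x/2\\
\text{Jacobi} & (0,1) & x^a(1-x)^b & x(1-x) & a+1-(a+b+2)x
\end{array}
\]
Here $a,b>-1$. In each case $(fw)'=gw$, and $fw$ vanishes at the ends of $I$. Put $w_1=w$, $w_2=fw^2$, $w_4=f^2w^2$ and $\Delta(x)=\prod_{i<j}(x_j-x_i)$. For $\beta=1,2,4$, let $F_{n,\beta}(t)$ be the probability that $\max_jx_j\le t$ under the density on $I^n$ proportional to
\[
|\Delta(x)|^\beta\prod_{j=1}^nw_\beta(x_j).
\]
The $n\times n$ white Wishart matrix with $m\ge n$ degrees of freedom gives the Laguerre case, with $a=(m-n-1)/2$ for real and $a=m-n-\frac12$ for quaternion entries. MANOVA matrices give the Jacobi case, with $a$ and $b$ obtained in the same way from their two degrees of freedom \cite[\S1]{FR}.

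For a fixed $n$, each $F_{n,\beta}$ is a finite sum of iterated integrals of elementary functions. What distinguishes \eqref{GUE} is that its length does not grow with $n$. We make this precise as follows.

\begin{defn}\label{def}
Let $F$ be analytic on $I$. Consider a list $y_1,\dots,y_L$ of functions meromorphic on a disc centered in $I$, with $y_L=F$. An entry is \emph{elementary} if it is one of the following: a constant or $t$; the sum, product or quotient of two earlier entries; the derivative, a primitive or the exponential of an earlier entry; a root of a nonzero polynomial of degree at most $L$ whose coefficients are earlier entries. The list is a \emph{formula of length $L$} for $F$ if it consists of three consecutive, possibly empty, blocks such that:
\begin{enumerate}
\item[(I)] each entry of the first block is elementary, or solves a monic homogeneous linear differential equation of order at most $L$ whose coefficients are earlier entries;
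\item[(II)] each entry of the second block solves an equation $P(y,y',y'')=0$, where $P$ is a nonzero polynomial of degree at most $L$ with coefficients in the first block;
\item[(III)] each entry of the third block is elementary.
\end{enumerate}
The least possible $L$ is denoted by $\len F$.
\end{defn}

We call the entries of the first block \emph{classical}. They include the Airy, Bessel and hypergeometric functions and their compositions. The second block may contain any Painlev\'e transcendents or $\sigma$-functions, with any parameters, evaluated at classical arguments. After that, further differential equations may be solved only by quadrature. The constants, and even the shape of the formula, may change with $n$. The formulas for the three Tracy--Widom laws, formula \eqref{GUE}, and the formulas of \cite{Baik,Choup} are all of this kind.

We need three known results. The first relates the symmetry classes.

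\begin{thm}[Forrester and Rains {\cite[\S4]{FR}}]\label{FRthm}
\textup{(i)} $F_{n,4}(t)$ is the probability that at most one point of the $\beta=1$ ensemble of size $2n+1$ exceeds $t$.

\textup{(ii)} In the Laguerre or Jacobi case, take two independent $\beta=1$ ensembles of size $n\ge2$ with $a=0$. The probability that at most one point of their union exceeds $t$ is $F_{n,2}(t)$ computed with $a=-\frac12$.
\end{thm}

The second is the irreducibility theorem of Umemura and Watanabe. In the language of \cite{FN}, it follows from the fact that every Painlev\'e equation has Morley rank one.

\begin{thm}[\cite{UW,W5,W6}; see \cite{FN}]\label{irr}
Let $(Q,P)$ solve the Hamiltonian system of Painlev\'e IV, V or VI, with arbitrary complex parameters, in a differential field containing $\bC(t)$. Suppose $Q,P$ are algebraically independent over $\bC(t)$. Then for every differential subfield $E\supset\bC(t)$, the transcendence degree of $E(Q,P)$ over $E$ is $0$ or $2$.
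\end{thm}

For the third, recall that a \emph{Liouvillian extension} is obtained by finitely many adjunctions of algebraic elements, primitives and exponentials of primitives, without new constants.

\begin{thm}[see {\cite[\S1.5]{PS}}]\label{liou}
Let $E$ be a differential field of characteristic zero with algebraically closed constants. If a homogeneous linear differential equation over $E$ has a nonzero solution in a Liouvillian extension, then it has a solution $y\neq0$ with $y'/y$ algebraic over $E$.
\end{thm}

\subsection{Statement of our results}

For the Gaussian ensembles the answer is negative.

\begin{thm}\label{gauss}
In the Gaussian case $\len F_{n,1}\to\infty$ and $\len F_{n,4}\to\infty$ as $n\to\infty$.
\end{thm}

This is one case of a classification. To an ensemble of size $n$ attach the number
\[
N=\text{the smallest of}\quad
\begin{cases}
n, &\\
a, & \text{counted only if $a$ is present and is an integer},\\
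b, & \text{counted only in the Jacobi case}.
\end{cases}
\]

\begin{thm}\label{main}
Consider any set of Gaussian, Laguerre or Jacobi ensembles with $\beta\in\{1,4\}$, $n\ge1$, real $a>-1$ and $b\in\{-\frac12,0,\frac12,1,\dots\}$. Then $\len F_{n,\beta}$ is bounded on this set if and only if $N$ is bounded on it.
\end{thm}

These parameters include all real and quaternion Wishart and MANOVA ensembles described above. For $\beta=2$ the length is bounded over all parameters, as we recall in \S3.

\begin{cor}
Fix $d\ge0$ and consider $n\times n$ white Wishart matrices with $n+d$ degrees of freedom. For real entries, the largest eigenvalue distribution has formulas of length bounded in $n$ if and only if $d$ is odd. For quaternion entries it has none, whatever $d$ is.
\end{cor}

Nor is there an orthogonal or symplectic analogue of the $\sigma$-form of Painlev\'e IV. The next statement also shows that order two in Definition \ref{def} is the exact threshold.

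\begin{cor}\label{order}
In the Gaussian case let $y=F_{n,\beta}'/F_{n,\beta}$, with $\beta\in\{1,4\}$ and $n\ge2$. Then $y$ satisfies a nontrivial polynomial equation $P(t,y,y',y'',y''')=0$ of degree bounded in $n$. For each $d$, it satisfies a nontrivial equation $P(t,y,y',y'')=0$ of degree at most $d$ for only finitely many $n$.
\end{cor}

In \S2 we derive a $2\times2$ linear system for $F_{n,1}$ and $F_{n,4}$ with Painlev\'e coefficients. In \S3 we construct the formulas when $N$ is bounded. The main work is in \S4, where we show that as $N\to\infty$ the system cannot be solved by quadratures, even after any admissible special functions have been adjoined. We close with some remarks in \S5.

\section{Derivation of the Linear System}

In this section $a,b>-1$ are arbitrary. Write $f=f_2x^2+f_1x+f_0$ and $g=g_1x+g_0$, and put
\[
\kappa_j=-g_1-jf_2 .
\]
In the three cases $\kappa_j$ is $1$, $\frac12$ and $j+a+b+2$, so it is positive for $j\ge0$.

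For $t\in I$, let $(\cdot\,,\cdot)$ be the inner product with weight $w_2$ on $I\cap(-\infty,t)$. Let $\pi_n$ be its monic orthogonal polynomials, and set
\[
h_n=(\pi_n,\pi_n),\qquad \theta_n=\pi_n(t)>0,\qquad K_n(x,y)=\sum_{j<n}\frac{\pi_j(x)\pi_j(y)}{h_j},\qquad D_n=\prod_{j<n}h_j .
\]
Then $D_n$ is a constant multiple of $F_{n,2}$. Differentiating the orthogonality relations in $t$ gives
\begin{equation}\label{basic}
\partial_t\pi_n(x)=-w_2(t)\theta_nK_n(x,t),\qquad h_n'=w_2\theta_n^2,\qquad \sigma_n:=\frac{D_n'}{D_n}=w_2K_n(t,t).
\end{equation}

\subsection{The orthogonal and symplectic integrals}

For a finite configuration of points, let $\chi_+=1$ if no point exceeds $t$, and $\chi_+=0$ otherwise. Let $\chi_-$ be $1$, $2$ or $0$ according as no point, one point or several points exceed $t$. Define
\[
S_n^\pm(x)=\int_{y_1<\dots<y_n}\chi_\pm(y)\,\Delta(y)\prod_{i=1}^n(x-y_i)\,w(y_i)\,dy_i ,
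\]
and let $Z_n^\pm(t)$ be its coefficient of $x^n$, with $Z_0^\pm=1$. Up to normalization, $Z_n^\pm$ are the functions $E_\pm$ of \cite{Bor}. By Theorem \ref{FRthm}(i),
\begin{equation}\label{FZ}
F_{n,1}=\text{const}\cdot Z_n^+,\qquad F_{n,4}=\text{const}\cdot(Z_{2n+1}^++Z_{2n+1}^-).
\end{equation}

The next proposition is a two-dimensional counterpart of the systems of \cite{TW96}. Its proof uses the operator $r\mapsto fr'+gr$ of \cite{AFNM}.

\begin{prop}\label{sys}
For $n\ge0$,
\begin{equation}\label{S}
S_n^\pm(x)=Z_n^\pm\,\pi_n(x)\pm\tfrac12f(t)w(t)\,Z_{n+1}^\pm\,K_n(x,t).
\end{equation}
For $n\ge1$, both pairs $(u^\pm,v^\pm)=D_n^{-1/2}(\pm Z_n^\pm,\,Z_{n+1}^\pm)$ solve
\begin{equation}\label{uv}
u'=\pp\,v,\quad v'=\qq\,u,\qquad\text{where}\quad \qq=w\theta_n,\quad \pp=\frac{\kappa_{n-1}w\theta_{n-1}}{2h_{n-1}} .
\end{equation}
\end{prop}

\begin{proof}
Let $r$ be a polynomial of degree at most $n$, with coefficient $r_n$ of $x^n$, and put $R=fwr$. Then $R'=w(fr'+gr)$, and the coefficient of $x^{n+1}$ in $fr'+gr$ is $-\kappa_nr_n$. Hence
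\[
-\kappa_nr_nZ_{n+2}^\pm=\int_{x_1<\dots<x_{n+2}}\chi_\pm\det\bigl[1,x_i,\dots,x_i^n,(fr'+gr)(x_i)\bigr]\prod_i w(x_i)\,dx_i .
\]
Expand along the last column. Call $x$ the variable in that column and $y_1<\dots<y_{n+1}$ the others. The cofactor is $(-1)^{\#\{i:\,y_i>x\}}\Delta(y)$. Since $R$ vanishes at the ends of $I$,
\[
\int_I\chi_\pm(y,x)(-1)^{\#\{i:\,y_i>x\}}R'(x)\,dx
=\chi_\pm(y)\Bigl[\pm R(t)-2\sum_{j:\,y_j<t}(-1)^{n+1-j}R(y_j)\Bigr].
\]
This is checked separately when none, one or several of the $y_i$ exceed $t$. Now $(-1)^{n+1-j}\Delta(y)=\Delta(y\setminus y_j)\prod_{i\ne j}(y_j-y_i)$, and removing a point below $t$ does not change $\chi_\pm$. Integration over $y$ therefore gives
\[
2(r,S_n^\pm)=\kappa_nr_nZ_{n+2}^\pm\pm f(t)w(t)r(t)Z_{n+1}^\pm .
\]
Taking all $r$ of degree less than $n$ proves \eqref{S}. Taking $r=\pi_n$ gives
\begin{equation}\label{rec}
2h_nZ_n^\pm=\kappa_nZ_{n+2}^\pm\pm fw\theta_nZ_{n+1}^\pm .
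\end{equation}

Next, $(Z_{n+1}^\pm)'=\pm w(t)S_n^\pm(t)$. For the upper sign this is clear. For the lower sign, let $t$ increase past one point, and call the other points $y$. If none of them exceeds $t$, then $\chi_-$ jumps by $-\chi_-(y)$. If one does, then $\chi_-$ jumps by $\chi_-(y)$, but $\prod|t-y_i|=-\prod(t-y_i)$. This proves the claim. With \eqref{S} and \eqref{basic} it becomes
\[
(Z_{n+1}^\pm)'=\pm w\theta_nZ_n^\pm+\tfrac12\sigma_nZ_{n+1}^\pm ,
\]
which is $v'=\qq u$. To get $u'=\pp v$, lower $n$ by one, eliminate $Z_{n-1}^\pm$ by \eqref{rec}, and use $\sigma_n=\sigma_{n-1}+w_2\theta_{n-1}^2/h_{n-1}$.
\end{proof}

\subsection{The Painlev\'e coordinates}

It is well known that the polynomials $\pi_n$ lead to Painlev\'e equations \cite{Mag,TW94,HS}. We derive the form that we need, for the three families at once. Fix $n\ge1$, write $\pi,h,\theta,\sigma$ for $\pi_n,h_n,\theta_n,\sigma_n$, and put
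\[
c=\kappa_n+\kappa_{n-1},\qquad \Lambda=-n(n-1)f_2-2ng_1,
\]
\[
s=\frac{f(t)h'}{ch}>0,\qquad \lambda=t+s,\qquad \mu=\frac{\pi_x(\lambda)}{\pi(\lambda)} .
\]
The zeros of $\pi$ lie below $t$, so $\mu$ is well defined.

\begin{prop}\label{ham}
With $f,f',g$ on the right sides evaluated at $\lambda$,
\begin{align}
f(t)\,s'&=s\,(2f\mu+2g-f_2s),\label{hs}\\
f(t)\,\mu'&=-(f\mu^2+2g\mu+\Lambda)-s\bigl(f'\mu^2+2(g_1-f_2)\mu\bigr),\label{hm}\\
f(t)\,\sigma&=sG,\qquad G:=f\mu^2+(2g-f')\mu+\Lambda+nf_2,\label{sig}\\
f(t)^2\,\pp\qq&=s\Psi,\qquad \Psi:=\tfrac12\kappa_{n-1}(f\mu-nf_2\lambda)+\gamma+\tfrac14f_2sG,\label{psi}
\end{align}
where $\gamma$ does not depend on $t$.
\end{prop}

\begin{proof}
Let $\cL=f\partial_x^2+2g\partial_x+\Lambda$. It maps polynomials of degree at most $n$ to polynomials of degree less than $n$. Let $r$ have degree less than $n$, with coefficient $\bar r$ of $x^{n-1}$. Then $((x-t)\pi,r)=h\bar r$. Differentiating this and $(\pi,r)=0$ in $t$ gives
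\[
((x-t)\pi_t,r)=h'\bar r,\qquad (\pi_t,r)=-w_2(t)\theta\, r(t).
\]
Since $(fw_2)'=2gw_2$, integration by parts gives
\begin{align*}
(f\pi_x,r)&=f(t)w_2(t)\theta\, r(t)-\bigl((n-1)f_2+2g_1\bigr)h\bar r,\\
((x-t)\cL\pi,r)&=-f(t)w_2(t)\theta\, r(t).
\end{align*}
It follows that the two polynomials
\[
f\pi_x-nf_2(x-t)\pi-\frac{f(t)}{s}(x-\lambda)\pi_t,\qquad (x-t)\cL\pi-f(t)\pi_t
\]
are orthogonal to every such $r$. They have degree at most $n$, so they are multiples of $\pi$. Evaluating the first at $x=\lambda$ and the second at $x=t$, we find
\begin{align}
f(t)(x-\lambda)\pi_t&=s\bigl[f(x)\pi_x-\bigl(f(\lambda)\mu+nf_2(x-\lambda)\bigr)\pi\bigr],\label{T}\\
(x-t)\cL\pi&=f(t)(\pi_t+\sigma\pi).\label{B}
\end{align}

At $x=t$, equation \eqref{T} reads
\begin{equation}\label{theta}
f(t)\,\theta'/\theta=f(\lambda)\mu-nf_2s .
\end{equation}
Logarithmic differentiation of $s=fw_2\theta^2/(ch)$ now gives \eqref{hs}. Since $f(t)=f(\lambda)-sf'(\lambda)+f_2s^2$, this can also be written
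\begin{equation}\label{lam}
f(t)\lambda'=f(\lambda)+s\bigl(2f(\lambda)\mu+2g(\lambda)-f'(\lambda)\bigr).
\end{equation}

Put $\ell=\pi_x/\pi$ and $T=f(t)\pi_t/\pi$. By \eqref{T}, at $x=\lambda$ we have $T=s((f\ell)_x-nf_2)$ and $2T_x=s(f\ell)_{xx}$. By \eqref{B},
\[
T+f(t)\sigma=(x-t)\bigl[(f\ell)_x+f\ell^2+(2g-f')\ell+\Lambda\bigr].
\]
At $x=\lambda$ this is \eqref{sig}. Its $x$-derivative at $x=\lambda$, combined with \eqref{lam}, is
\[
-T_x=f(t)\lambda'\ell_x+f\mu^2+2g\mu+\Lambda+s\bigl(f'\mu^2+2(g_1-f_2)\mu\bigr).
\]
As $f(t)\mu'=T_x+f(t)\lambda'\ell_x$, we obtain \eqref{hm}.

Finally, let $e$ be the coefficient of $x^{n-1}$ in $\pi$. The coefficients of $x^n$ in \eqref{T} and \eqref{B} give
\begin{equation}\label{e}
f(t)e'=-s\bigl(f(\lambda)\mu-nf_2\lambda-nf_1+f_2e\bigr),\qquad 2\kappa_{n-1}e=f(t)\sigma+\text{const}.
\end{equation}
By \eqref{basic}, $\kappa_{n-1}e'=-2f(t)\pp\qq$. Together with \eqref{sig}, these give \eqref{psi}.
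\end{proof}

Equations \eqref{hs}--\eqref{hm} are the standard Hamiltonian systems $Q'=H_P$, $P'=-H_Q$ of Painlev\'e IV, V and VI \cite{Ok,UW,W5,W6}. In the Gaussian, Laguerre and Jacobi cases respectively,
\begin{align*}
(Q,P)&=(2s,\mu/2), & H&=2QP^2-(Q^2+2tQ)P+nQ,\\
(Q,P)&=(-s/t,-t\mu), & tH&=Q(Q-1)P(P+t)+(2a+1)QP-ntQ,\\
(Q,P)&=(\lambda,\mu), & f(t)H&=(Q-t)\bigl[f(Q)P^2+(2g-f')(Q)P+\Lambda\bigr]+f(Q)P.
\end{align*}

Put $\ep=\sqrt s$. By \eqref{basic}, $\qq=\sqrt{ch}\,\ep/f(t)$. So for $Y_1=(ch)^{1/4}u$ and $Y_2=(ch)^{-1/4}v$, the system \eqref{uv} becomes
\begin{equation}\label{Y}
Y'=MY,\qquad M=\frac1{f(t)}\begin{pmatrix}c\ep^2/4&\ep\Psi\\ \ep&-c\ep^2/4\end{pmatrix}.
\end{equation}
The ratio $z=Y_2/Y_1$ satisfies the Riccati equation
\begin{equation}\label{ric}
f(t)\,z'=\ep-\tfrac12c\ep^2z-\ep\Psi z^2 .
\end{equation}

\section{Finite $n$ Expressions of $F_{n,1}$ and $F_{n,4}$}

\subsection{Formulas when $N$ is bounded}

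We prove the ``if'' part of Theorem \ref{main}. Call a family of functions \emph{short} if its members have formulas of bounded length whose entries are analytic on all of $I$. Such formulas can be merged block by block. Hence a bounded number of elementary steps that preserve analyticity turns short families into a short family.

We use one elementary fact. Any $j+1$ rational functions of bounded degree in $j$ variables satisfy a nontrivial polynomial relation of bounded degree, as one sees by counting monomials. By \eqref{hs}--\eqref{sig}, this applies to $t,\sigma_n,\sigma_n',\sigma_n''$ as functions of $t,s,\mu$, the only denominators being powers of $f(t)$. So $\sigma_n$ can be placed in the second block. Consequently
\[
D_n=\exp\int\sigma_n,\qquad h_n=D_{n+1}/D_n,\qquad \theta_n=\sqrt{h_n'/w_2},
\]
and also $F_{n,2},\pp,\qq$, are short over all $n,a,b$.

\emph{Bounded $n$.} Expanding $\Delta^\beta$ on the ordered region writes $F_{n,\beta}$ as a combination of boundedly many iterated integrals of the functions $x^jw_\beta$. This family is short.

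\emph{Raising an exponent.} Raising $a$ by one replaces $Z_n^\pm$ by $(-1)^nS_n^\pm(0)$, and raising $b$ by one replaces it by $S_n^\pm(1)$. By Heine's formula, $(-1)^n\pi_n(0)D_n$ and $\pi_n(1)D_n$ equal $D_n$ with $a$, respectively $b$, raised by $\frac12$. So $\pi_n(0)$ and $\pi_n(1)$ are short. By the Christoffel--Darboux formula, so are $K_n(0,t)$ and $K_n(1,t)$. Now \eqref{S} shows that if the $Z_n^\pm$ are short over all $n$ and some set of parameters, they stay short when $a$ or $b$ is raised by one.

By \eqref{FZ}, it remains to treat $a=0$, $b=0$ and $b=-\frac12$, uniformly in the other parameters. The functions $Z_1^\pm$ are primitives of $\pm w$, so we consider $Z_{n+1}^\pm$ with $n\ge1$. The system \eqref{uv} has trace zero, so $u^+v^--u^-v^+$ is a constant $W$.

\emph{The case $a=0$.} Let $\widehat D_{n+1}$ be $D_{n+1}$ computed with $a=-\frac12$. Theorem \ref{FRthm}(ii) says that $Z_{n+1}^+Z_{n+1}^-=A\widehat D_{n+1}$ for a constant $A$. Since $(\log(v^+/v^-))'=W\qq/(v^+v^-)$,
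\[
Z_{n+1}^\pm=\bigl(A\widehat D_{n+1}\bigr)^{1/2}\exp\Bigl(\pm\frac{W}{2A}\int\frac{\qq\,D_n}{\widehat D_{n+1}}\,dt\Bigr)
\]
for a suitable primitive. This is short. In the Laguerre case it is the situation of \cite{Baik,FW04}.

\emph{The case $b=0$.} Here $w=x^a$, so by scaling $Z_{n+1}^+$ is a constant times a power of $t$. Then $Z_{n+1}^-$ is obtained from $(v^-/v^+)'=-W\qq/(v^+)^2$ by one quadrature.

\emph{The case $b=-\frac12$.} Here $w_2=x^{2a+1}$. By scaling, $\theta_n$ is a constant times $t^n$ and $h_n$ is a constant times $t^{2n+2a+2}$. Hence $\qq'/\qq$ and $\pp\qq$ are rational functions of bounded degree. The functions $v^\pm$ solve
\begin{equation}\label{scalar}
v''=(\qq'/\qq)\,v'+\pp\qq\,v,
\end{equation}
so they can be placed in the first block. (Finite evaluations for such exponents have a long history; see \cite{FK}.) This proves the ``if'' part. \qed

\subsection{The Gaussian case}

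By \eqref{FZ}, each distribution in Corollary \ref{order} equals $D_n^{1/2}v$ for some $n\ge1$ and some solution $v$ of \eqref{scalar}. Put $\zeta=v'/v$. By Proposition \ref{ham} and \eqref{theta}, the triple $(s,\mu,\zeta)$ solves a polynomial first order system of bounded degree, and $y=\frac12sG+\zeta$. The counting argument above, applied to $t,y,y',y'',y'''$, proves the first assertion of Corollary \ref{order}. The second will follow from Theorem \ref{gauss}, since $F_{n,\beta}=\exp\int y$.

We can also see what goes wrong in \cite{Choup}. There $q_n$ and $p_n$ are obtained by applying the resolvent of the Hermite kernel on $(t,\infty)$ to the oscillator functions of degrees $n$ and $n-1$, and evaluating at $t$. The resolvent equations say that the resulting functions are constant multiples of $w\pi_n$ and $w\pi_{n-1}/h_{n-1}$. So $q_n,p_n$ are constant multiples of $\qq,\pp$, and comparing \eqref{GUE} with \eqref{e} gives $q_np_n=2\pp\qq$.

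Take $n=2m+1$ and the solution $(u^+-u^-,v^+-v^-)$ of \eqref{uv}, whose second component vanishes at infinity. Iterating the system gives
\[
F_{m,4}(t)=F_{n,2}(t)^{1/2}\sum_{j\ge0}2^{-j}\int_{t<x_1<\dots<x_{2j}}\ \prod_{i=1}^jp_n(x_{2i-1})\,q_n(x_{2i})\,dx .
\]
If $p_n/q_n$ were constant, the series would sum to
\[
\cosh\Bigl(\tfrac12\int_t^\infty q_n\int_t^\infty p_n\Bigr)^{1/2},
\]
where the square root is taken first. This is the expression in \cite[Theorem 1.4]{Choup}. But the ratio becomes constant only in the edge limit. Both formulas of \cite{Choup} have bounded length, so by Theorem \ref{gauss} they fail for all large $n$.

\section{Nonexistence of Formulas of Bounded Length}

We prove the ``only if'' part of Theorem \ref{main}, which contains Theorem \ref{gauss}. Suppose that a sequence of ensembles has $N\to\infty$, and that their distribution functions $F$ have formulas of bounded length. There are finitely many possible patterns of steps. Passing to a subsequence, we may assume that the family, $\beta$ and the pattern are the same for all terms.

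If the ensemble has size $m$, we apply \S2 with $n=m-1$ when $\beta=1$ and with $n=2m$ when $\beta=4$. By \eqref{FZ},
\begin{equation}\label{Y2}
Y_2=D_n^{-1/2}(ch)^{-1/4}F
\end{equation}
is then the second component of a solution of \eqref{Y}.

\subsection{Passage to infinite $n$}

We turn the bound on the length into an algebraic statement by taking an ultraproduct, a device familiar from \cite{DS}. Fix a nonprincipal ultrafilter on the index set. Shrink the disc of the $i$th formula so that $\ep,\mu,h^{1/4},D_n^{1/2}$ are analytic on it. Let $\cM$ be the ultraproduct of the fields of meromorphic functions on these discs. Its elements are sequences, two of which are identified when they agree for almost all $i$.

This is a differential field. Its field of constants $C$ is an ultrapower of $\bC$, so it is algebraically closed and has the cardinality of the continuum. Thus $C\cong\bC$, and Theorem \ref{irr} applies over $k=C(t)$. We write $\bar k$ for the algebraic closure of $k$.

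We keep the letters $n,a,b,\ep,\mu,F,\dots$ for the classes of the corresponding sequences. Equations \eqref{hs}--\eqref{psi}, \eqref{Y} and \eqref{Y2} hold in $\cM$. The parameters lie in the ordered ultrapower of $\mathbb R$. The words \emph{integer} and \emph{rational number} keep their ordinary meaning. Since $N\to\infty$,
\begin{equation}\label{H}
\text{$n$ and $b$ exceed every integer;}\qquad \text{$a>-1$ and $a$ is not an integer.}
\end{equation}
The conditions on $a$ and $b$ apply when these parameters are present.

The locus $s=0$ is invariant under \eqref{hs}--\eqref{hm}, and on it the system reduces to
\begin{equation}\label{R0}
f(t)(\mu'+\mu^2)+2g(t)\mu+\Lambda=0 .
\end{equation}
This is the Riccati equation of the classical equation $\cL y=0$. We will find obstructions by expanding about this locus, in the spirit of the variational method for irreducibility \cite{CW}.

\begin{lem}\label{noalg}
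Equation \eqref{R0} has no solution in $\bar k$.
\end{lem}

\begin{proof}
Let $\mu_*$ be an algebraic solution. At a finite point where $f\ne0$ it is unramified, and any pole there is simple with residue $1$. Put $\vartheta_0=2a+1$ and $\vartheta_1=2b+1$, using only those indices that are zeros of $f$. Each $\vartheta_j$ exceeds $-1$, and the exponents of $\cL$ at $j$ are $0$ and $-\vartheta_j$. At infinity $\cL$ has formal solutions with leading terms
\[
t^n\qquad\text{and}\qquad e^{\phi}\,t^{-n-1-\sum\vartheta_j},
\]
where $\phi=t^2,\ t,\ 0$ in the three cases.

At infinity, and at $t=1$ in the Jacobi case, we thus have two Laurent series solutions $\mu_1,\mu_2$ of \eqref{R0}. By \eqref{H}, the form $(\mu_2-\mu_1)\,dt$ has either a multiple pole or a residue that is not rational. It is therefore not the logarithmic differential of a Puiseux series. But a third Puiseux solution $\mu_3$ would make it the logarithmic differential of $(\mu_3-\mu_1)/(\mu_3-\mu_2)$. So every branch of $\mu_*$ at such a point is $\mu_1$ or $\mu_2$.

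Thus $\mu_*$ can ramify only over $t=0$, and hence it is a rational function. At a zero $j$ of $f$ it has at most a simple pole, with residue $0$ or $-\vartheta_j$. By the residue theorem, one of $n$ and $-n-1-\sum\vartheta_j$ equals $d-\sum_{j\in J}\vartheta_j$, for some integer $d\ge0$ and some set $J$ of zeros of $f$. Either equality gives $n<d+2$, contrary to \eqref{H}.
\end{proof}

\begin{lem}\label{generic}
The elements $s,\mu\in\cM$ are algebraically independent over $k$.
\end{lem}

\begin{proof}
Suppose $P(t,s,\mu)=0$ for a nonzero polynomial $P$ over $C$. Since $s\ne0$, we may assume $P(t,0,\cdot)\ne0$. Represent $P$ by complex polynomials $P_i$ of the same degree. For almost all $i$ we have $P_i(t,s_i,\mu_i)=0$, and by analyticity this holds on all of $I$. Let $\nu_i$ be the logarithmic derivative of the classical orthogonal polynomial of degree $n_i$ for the weight $w_2$ on $I$. It is a rational solution of \eqref{R0} with the $i$th parameters.

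In the Gaussian and Laguerre cases, fix $i$ and let $t\to\infty$. The truncated moments converge exponentially fast, so $s_i$ and $\mu_i-\nu_i$ are exponentially small. The rational function $P_i(t,0,\nu_i)$ is then exponentially small, hence zero. The class of $(\nu_i)$ is an algebraic solution of \eqref{R0}, contrary to Lemma \ref{noalg}.

In the Jacobi case, $s_i$ and $\mu_i-\nu_i$ are $O((1-t)^{2b_i+2})$ as $t\to1$, and $\nu_i$ is analytic at $1$. So $P_i(t,0,\nu_i)$ vanishes at $1$ to an order that tends to infinity with $i$. The classes of the Taylor coefficients of the $\nu_i$ define a series $\nu\in C[[t-1]]$ which solves \eqref{R0} and satisfies $P(t,0,\nu)=0$. This again contradicts Lemma \ref{noalg}.
\end{proof}

Theorem \ref{irr} now gives the following, in any differential field containing $k(\ep,\mu)$:
\begin{equation}\label{dich}
\operatorname{tr.deg}\bigl(E(\ep,\mu)/E\bigr)\in\{0,2\}\quad\text{for every differential subfield }E\supset k .
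\end{equation}

\subsection{The first order obstruction}

Let $\cK=\bar k(\ep,\mu)$. By Lemma \ref{generic} this is a field of rational functions in two variables. Its derivation is given by $\ep'=\xi\ep$ and $\mu'=\eta$, where $\xi,\eta\in k[\ep^2,\mu]$ are read from \eqref{hs}--\eqref{hm}. From now on $f,g$ mean $f(t),g(t)$. The values of $\xi,\eta,\Psi$ at $\ep=0$ are
\[
\xi_0=\mu+\frac gf,\qquad \eta_0=-\mu^2-\frac{2g\mu+\Lambda}{f},\qquad \Psi_0=\tfrac12\kappa_{n-1}(f\mu-nf_2t)+\gamma .
\]
We expand elements of $\cK$ as Laurent series in $\ep$ over $\bar k(\mu)$. For $r\in\bar k(\mu)$ and an integer $j$,
\[
(r\ep^j)'=(X_jr)\,\ep^j+O(\ep^{j+2}),\qquad X_jr:=\partial_tr+\eta_0\,\partial_\mu r+j\,\xi_0\,r .
\]

\begin{lem}\label{key}
Let $r\in\bar k(\mu)$.

\textup{(i)} If $r\ne0$ and $X_jr$ is a polynomial in $\mu$, then so is $r$. If moreover its degree $d$ differs from $j$, then $X_jr$ has degree exactly $d+1$.

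\textup{(ii)} If $fX_1r=c_1+c_2\Psi_0$ with $c_1,c_2\in C$, then $c_1=c_2=0$.
\end{lem}

\begin{proof}
(i) Suppose $r$ has a pole at $\mu=\mu_*\in\bar k$. By Lemma \ref{noalg}, $\eta_0(\mu_*)\ne\mu_*'$, so $X_jr$ has a pole of higher order there. Hence $r$ is a polynomial. The coefficient of $\mu^{d+1}$ in $X_jr$ is $j-d$ times the leading coefficient of $r$.

(ii) Write the right side as $d_1+d_2(f\mu-nf_2t)$. It suffices to show $d_1=d_2=0$. By (i), $r=\rho_0+\rho_1\mu$ with $\rho_0,\rho_1\in\bar k$. Averaging over conjugates, we may take them in $k$. The equation becomes
\begin{equation}\label{rho}
f\rho_1'-g\rho_1+f\rho_0=d_2f,\qquad f\rho_0'+g\rho_0-\Lambda\rho_1=d_1-d_2nf_2t .
\end{equation}
Finite poles of $(\rho_0,\rho_1)$ can occur only at zeros of $f$. There the residue matrix of this system is triangular, with eigenvalues $\pm(a+1)$ at $0$ and $\pm(b+1)$ at $1$. A pole would require one of them to be a negative integer, which \eqref{H} excludes. So $\rho_0,\rho_1$ are polynomials.

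Since $f$ and $g$ are coprime, the first equation gives $\rho_1=f\rho$ and $\rho_0=d_2-(f\rho)'+g\rho$ for a polynomial $\rho$. Suppose $\rho\neq0$ has degree $d$. The coefficient of $t^{d+2}$ on the left of the second equation is the leading coefficient of $\rho$ times
\[
\bigl(g_1+(d+1)f_2\bigr)\bigl(g_1-(d+2)f_2\bigr)-\Lambda f_2=\kappa_{n+d+1}\,\kappa_{n-d-2}.
\]
This is nonzero because $n>d+2$, while the right side has degree at most one. So $\rho=0$. The second equation is then $d_2g=d_1-d_2nf_2t$. It gives $d_2\kappa_n=0$, and so $d_2=d_1=0$.
\end{proof}

\begin{prop}\label{overK}
Equation \eqref{ric} has no solution algebraic over $\cK$.
\end{prop}

\begin{proof}
Let $z_1,\dots,z_d$ be the conjugates of such a solution. They all solve \eqref{ric}. Regard $Y_1,Y_2$ as indeterminates, and put $B=\prod_i(Y_2-z_iY_1)$. This is a binary form over $\cK$. Checking one factor at a time, we see that
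\begin{equation}\label{darb}
B'+(MY)\cdot\nabla_YB=\omega B
\end{equation}
for some $\omega\in\cK$, where the prime acts on the coefficients. An equation of this shape persists if we divide $B$ by a coefficient of least order in $\ep$. We may thus assume that $B=B_0+\ep B_1+\cdots$ and that one coefficient of $B$ equals $1$. Since $M=O(\ep)$, that coefficient of \eqref{darb} shows that $\omega=\omega_1\ep+O(\ep^2)$.

At order $\ep^0$ we get $X_0B_0=0$. By Lemma \ref{key}(i), $B_0$ has coefficients in $C$. At order $\ep^1$ we get
\[
fX_1B_1+Y_1\frac{\partial B_0}{\partial Y_2}+\Psi_0\,Y_2\frac{\partial B_0}{\partial Y_1}=f\omega_1B_0 .
\]
Apply any linear functional on forms of degree $d$ that is defined over $C$ and vanishes on $B_0$. By Lemma \ref{key}(ii), it also vanishes on $Y_1\partial_{Y_2}B_0$ and $Y_2\partial_{Y_1}B_0$. These two forms are therefore multiples of $B_0$. The operators $Y_1\partial_{Y_2}$ and $Y_2\partial_{Y_1}$ are nilpotent, so both forms are zero. This is impossible for a nonzero form of degree $d\ge1$.
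\end{proof}

\subsection{Adjoining other functions}

Proposition \ref{overK} rules out formulas that use only the transcendent of the unitary ensemble. To rule out all formulas we must enlarge $\bar k$. Lemma \ref{key}(ii) can fail over a larger field, which may contain solutions of \eqref{rho}. We therefore show that an algebraic solution over the larger field would leave a trace over $\cK$. That trace is a pair of integrability conditions, of the kind that appears in parameterized Galois theory \cite{CS}.

\begin{prop}\label{overE}
Let $E\supset\bar k$ be a differential field over which $\ep,\mu$ are algebraically independent. Then \eqref{ric} has no solution algebraic over $E(\ep,\mu)$.
\end{prop}

\begin{proof}
Embed $E$ in a saturated differentially closed field $\Omega$ of larger cardinality. Then $\Omega$ is algebraically closed, and only the elements of $\bar k$ are fixed by all its differential automorphisms over $\bar k$ \cite{Mar}. Treat $\ep,\mu$ as indeterminates over $\Omega$, with $\ep'=\xi\ep$ and $\mu'=\eta$, and let $\mathcal A$ be the algebraic closure of $\Omega(\ep,\mu)$. It suffices to show that \eqref{ric} has no solution in $\mathcal A$.

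All constants of $\mathcal A$ lie in $\Omega$. Indeed, for a constant $J\notin\Omega$, the differential field $\Omega(J)$ would contradict \eqref{dich}.

Let $\Gamma$ be the group of differential automorphisms of $\mathcal A$ that fix $\cK$ pointwise and map $\Omega$ onto itself. Its fixed field is $\cK$. To see this, note that a fixed element lies in $\Omega(\ep,\mu)$ by ordinary Galois theory. Write it in lowest terms with one coefficient of the denominator equal to $1$. Its coefficients are then fixed by all differential automorphisms of $\Omega$ over $\bar k$, so they lie in $\bar k$.

Suppose \eqref{ric} has solutions in $\mathcal A$. They are permuted by $\Gamma$. If there were finitely many, they would be algebraic over $\cK$, contrary to Proposition \ref{overK}. So there are three distinct solutions $z_1,z_2,z_3$. Since
\[
\frac{(z_i-z_j)'}{z_i-z_j}=-2M_{11}-M_{12}(z_i+z_j),
\]
the formulas
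\[
Y_1^2=\frac{z_2-z_3}{(z_1-z_2)(z_1-z_3)},\qquad Y_2=z_1Y_1
\]
give a solution of \eqref{Y}. Exchanging $z_1$ and $z_2$ gives an independent one. Thus \eqref{Y} has a fundamental matrix $\Phi$ over $\mathcal A$.

The $\Omega$-linear derivations $\delta=\ep\,\partial_\ep$ and $\partial_\mu$ extend uniquely to $\mathcal A$ and commute with $\Gamma$. Put
\[
U=(\delta\Phi)\Phi^{-1},\qquad V=(\partial_\mu\Phi)\Phi^{-1}.
\]
An element of $\Gamma$ multiplies $\Phi$ on the right by a matrix of constants, and these lie in $\Omega$. So it fixes $U$ and $V$, which therefore have entries in $\cK$. Applying $\delta$ and $\partial_\mu$ to $\Phi'=M\Phi$ gives
\begin{align}
U'&=\delta M+[M,U]-(\delta\xi)\,U-(\delta\eta)\,V,\label{U}\\
V'&=\partial_\mu M+[M,V]-(\partial_\mu\xi)\,U-(\partial_\mu\eta)\,V.\label{V}
\end{align}
Here $M=O(\ep)$, while $\delta\xi$ and $\delta\eta$ are $O(\ep^2)$. Also $\partial_\mu\xi_0=1$ and $\partial_\mu\eta_0=-2\xi_0$.

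Write $U=\sum U_j\ep^j$ and $V=\sum V_j\ep^j$. Suppose the least $j$ with $(U_j,V_j)\neq(0,0)$ satisfies $j\le0$. The terms of order $\ep^j$ in \eqref{U} and \eqref{V} are
\[
X_jU_j=0,\qquad X_{j-2}V_j=-U_j .
\]
By Lemma \ref{key}(i), the entries of $U_j$ do not involve $\mu$. By the same lemma, a nonzero entry of $V_j$ would be a polynomial whose image under $X_{j-2}$ has degree at least one. So $V_j=0$ and then $U_j=0$, a contradiction.

Hence $U$ and $V$ are $O(\ep)$. The lower left entry of \eqref{U} at order $\ep$ now reads $fX_1r=1$, where $r$ is the lower left entry of $U_1$. This contradicts Lemma \ref{key}(ii).
\end{proof}

\subsection{End of the proof}

All our formulas have the same pattern. So their entries define a list in $\cM$ that ends with $F$ and obeys the same algebraic and differential relations. We work in the algebraic closure of $\cM$, whose constants are still $C$.

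\emph{The first block.} Let $E_0$ be the differential field generated over $\bar k$ by this block. We claim that $\ep,\mu$ are algebraically independent over $E_0$. Algebraic steps preserve independence. Every other step adjoins, to a differential field $E$ over which $\ep,\mu$ are independent, the components of a vector $y$ with $y'=Ay$ for some square matrix $A$ over $E$.

Adjoin to the ambient field a square matrix $\Xi$ of new indeterminates, with $\Xi'=A\Xi$. Then $\ep,\mu$ are independent over $E(\Xi)$. The field $E(\Xi,y)$ is generated over $E(\Xi)$ by the components of $\Xi^{-1}y$, which are constants. Adjoin these one at a time. Each step lowers the transcendence degree of $(\ep,\mu)$ by at most one, and by \eqref{dich} that degree is never one. So it stays equal to two, which proves the claim.

\emph{The second block.} Choose a maximal subset of this block such that $\ep,\mu$ are independent over the differential field $E$ that it generates over $E_0$. Let $y$ be any other entry of the block. By maximality and \eqref{dich}, $\ep$ and $\mu$ are algebraic over the differential field $E\langle y\rangle$. Since $y$ satisfies an equation of order at most two, this field has transcendence degree at most two over $E$. So $y$ is algebraic over $E(\ep,\mu)$. Thus the first two blocks lie in the algebraic closure $\mathcal E$ of $E(\ep,\mu)$.

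\emph{The third block.} Its entries are elementary, so $F$ lies in a Liouvillian extension of $\mathcal E$. The logarithmic derivatives $D_n'/D_n=sG/f$ and $h'/h=cs/f$ lie in $\mathcal E$. Hence the nonzero element $Y_2$ of \eqref{Y2} also lies in a Liouvillian extension of $\mathcal E$.

Eliminate $Y_1$ from \eqref{Y} and apply Theorem \ref{liou} to the resulting second order equation. We obtain a solution of \eqref{Y} with $Y_2\neq0$ and $Y_2'/Y_2\in\mathcal E$. The second row of \eqref{Y} gives $Y_1/Y_2\in\mathcal E$, and the first row gives $Y_1\ne0$ because $\Psi\ne0$. So $z=Y_2/Y_1\in\mathcal E$ solves \eqref{ric}, contrary to Proposition \ref{overE}.

This completes the proofs of Theorems \ref{gauss} and \ref{main} and of their corollaries. \qed

\section{Conclusion}

The largest eigenvalue distributions of the three Gaussian ensembles are all determined by $q_n$ and $p_n$, as \cite{Choup} emphasizes. For $\beta=1$ and $4$, however, the dependence passes through a linear system that cannot be integrated by quadratures uniformly in $n$. The closed forms of the orthogonal and symplectic Tracy--Widom laws arise because $q_n$ and $p_n$ have the same edge limit. For Wishart matrices the exceptions occur at integer $a$, where \eqref{rho} can have a pole at the hard edge.

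Our proof gives no rate at which $\len F_{n,\beta}$ grows, and it would be interesting to find one. It also leaves open the Jacobi weights with a bounded exponent $b$ for which $2b$ is not an integer. These do not come from real or quaternion MANOVA matrices.

\begin{thebibliography}{99}

\bibitem{AFNM} M.~Adler, P.~J.~Forrester, T.~Nagao and P.~van Moerbeke. Classical skew orthogonal polynomials and random matrices. \emph{J. Stat. Phys.} 99 (2000), 141--170.

\bibitem{Baik} J.~Baik. Painlev\'e expressions for LOE, LSE and interpolating ensembles. \emph{Int. Math. Res. Not.} (2002); arXiv:nlin/0205010.

\bibitem{Bor} F.~Bornemann. Asymptotic expansions of the limit laws of Gaussian and Laguerre (Wishart) ensembles at the soft edge. arXiv:2403.07628.

\bibitem{CW} G.~Casale and J.-A.~Weil. Galoisian methods for testing irreducibility of order two nonlinear differential equations. \emph{Pacific J. Math.} 297 (2018), 299--337.

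\bibitem{CS} P.~J.~Cassidy and M.~F.~Singer. Galois theory of parameterized differential equations and linear differential algebraic groups. \emph{IRMA Lect. Math. Theor. Phys.} 9 (2007), 113--155.

\bibitem{Chiani} M.~Chiani. Distribution of the largest eigenvalue for real Wishart and Gaussian random matrices and a simple approximation for the Tracy--Widom distribution. \emph{J. Multivariate Anal.} 129 (2014), 69--81.

\bibitem{Choup} L.~N.~Choup. Finite $n$ largest eigenvalue probability distribution function of Gaussian ensembles. arXiv:1101.5219.

\bibitem{DS} L.~van den Dries and K.~Schmidt. Bounds in the theory of polynomial rings over fields. A nonstandard approach. \emph{Invent. Math.} 76 (1984), 77--91.

\bibitem{FK} P.~J.~Forrester and S.~Kumar. Computation of marginal eigenvalue distributions in the Laguerre and Jacobi $\beta$ ensembles. arXiv:2402.16069.

\bibitem{FR} P.~J.~Forrester and E.~M.~Rains. Inter-relationships between orthogonal, unitary and symplectic matrix ensembles. \emph{MSRI Publ.} 40 (2001), 171--207; arXiv:solv-int/9907008.

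\bibitem{FW02} P.~J.~Forrester and N.~S.~Witte. $\tau$-function evaluation of gap probabilities in orthogonal and symplectic matrix ensembles. \emph{Nonlinearity} 15 (2002), 937--954.

\bibitem{FW04} P.~J.~Forrester and N.~S.~Witte. Application of the $\tau$-function theory of Painlev\'e equations to random matrices: PVI, the JUE, CyUE, cJUE and scaled limits. \emph{Nagoya Math. J.} 174 (2004), 29--114.

\bibitem{FN} J.~Freitag and J.~Nagloo. Algebraic relations between solutions of Painlev\'e equations. arXiv:1710.03304.

\bibitem{HS} L.~Haine and J.-P.~Semengue. The Jacobi polynomial ensemble and the Painlev\'e VI equation. \emph{J. Math. Phys.} 40 (1999), 2117--2134.

\bibitem{JM} I.~M.~Johnstone and Z.~Ma. Fast approach to the Tracy--Widom law at the edge of GOE and GUE. \emph{Ann. Appl. Probab.} 22 (2012), 1962--1988.

\bibitem{Mag} A.~P.~Magnus. Painlev\'e-type differential equations for the recurrence coefficients of semi-classical orthogonal polynomials. \emph{J. Comput. Appl. Math.} 57 (1995), 215--237.

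\bibitem{Mar} D.~Marker. Model theory of differential fields. In \emph{Model Theory of Fields}, Lecture Notes in Logic 5, Springer, 1996.

\bibitem{MPS} A.~Mays, A.~Ponsaing and G.~Schehr. Tracy--Widom distributions for the Gaussian orthogonal and symplectic ensembles revisited: a skew-orthogonal polynomials approach. arXiv:2007.14597.

\bibitem{Ok} K.~Okamoto. Polynomial Hamiltonians associated with Painlev\'e equations, I. \emph{Proc. Japan Acad. Ser. A} 56 (1980), 264--268.

\bibitem{PS} M.~van der Put and M.~F.~Singer. \emph{Galois Theory of Linear Differential Equations}. Springer, 2003.

\bibitem{TW94} C.~A.~Tracy and H.~Widom. Fredholm determinants, differential equations and matrix models. \emph{Commun. Math. Phys.} 163 (1994), 33--72.

\bibitem{TW96} C.~A.~Tracy and H.~Widom. On orthogonal and symplectic matrix ensembles. \emph{Commun. Math. Phys.} 177 (1996), 727--754.

\bibitem{UW} H.~Umemura and H.~Watanabe. Solutions of the second and fourth Painlev\'e equations, I. \emph{Nagoya Math. J.} 148 (1997), 151--198.

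\bibitem{W5} H.~Watanabe. Solutions of the fifth Painlev\'e equation I. \emph{Hokkaido Math. J.} 24 (1995), 231--267.

\bibitem{W6} H.~Watanabe. Birational canonical transformations and classical solutions of the sixth Painlev\'e equation. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 27 (1998), 379--425.

\end{thebibliography}
\end{document}
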